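\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\mub}{\boldsymbol{\mu}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\nnz}{nnz}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Sparse Perturbations with a Target Stationary Distribution:\\ Short Proofs and a Sharp Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The target stationary distribution problem (TSDP) asks for the smallest change to an $n\times n$ stochastic matrix $G$ that makes a given distribution stationary. Suppose that only the entries in a set $\Omega$ may change, and that the change is measured in the component-wise $\ell_1$ norm. Gillis and Van Dooren proved that, if the problem is feasible, some optimal solution modifies at most $|\supp(G)\cap\Omega|+2n$ entries. We prove this theorem in two short paragraphs, without linear optimization or polytopes. We then show, by a separate argument, that $2n$ can be replaced with $2n-3$ and with nothing smaller. We also give brief proofs of their theorems on the closed-form solution; in particular, its optimality in the rank-1 case follows from a single triangle inequality.
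\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G\in\RR^{n\times n}$ be the transition matrix of an irreducible Markov chain on $n\ge2$ nodes. Thus $G$ is stochastic, that is, $G\ge0$ and $G\1_n=\1_n$, and every node can be reached from every other. By the Perron--Frobenius theorem, exactly one probability vector $\mub$ satisfies $\mub^\top G=\mub^\top$, and this stationary distribution is positive~\cite{BP}.

Berkhout, Heidergott and Van Dooren~\cite{BHV} asked how little $G$ has to be changed for another probability vector $\hat\mub>0$ to become stationary. This is the target stationary distribution problem (TSDP), in which a norm is minimized over
\begin{equation}\label{eq:D}
\mathcal D:=\left\{\Delta\in\RR^{n\times n}\;\middle|\;\Delta\1_n=\0_n,\quad \hat\mub^\top\Delta=\hat\mub^\top(I_n-G),\quad G+\Delta\ge0\right\}.
\end{equation}
Gillis and Van Dooren~\cite{GV} restricted the changes to a set $\Omega$ of index pairs, and used the component-wise norm $\|\Delta\|_1=\sum_{i,j}|\Delta_{i,j}|$:
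\begin{equation}\label{eq:TSDP}
\min_{\Delta\in\mathcal D}\;\|\Delta\|_1\quad\text{such that}\quad\supp(\Delta)\subseteq\Omega .
\end{equation}
As in their paper, $G+\Delta$ need not be irreducible. Their general theorem on~\eqref{eq:TSDP} is~\cite[Theorem~3.1]{GV}: if the problem is feasible, some optimal solution has at most $\min(|\Omega|,|\supp(G)\cap\Omega|+2n)$ non-zero entries. We regard it as their main theorem, as it is the one announced in their introduction and it motivates their column-generation algorithm.

The only earlier proof that we know of is the original one. It splits $\Delta$ into three nonnegative matrices to obtain a linear optimization problem, invokes the existence of an optimal vertex, shows that two of the matrices have disjoint supports, and bounds the support of the third by counting active constraints.

Several other works are related. Hartfiel~\cite{Hartfiel} determined the vertices of the set of stochastic matrices with a given stationary vector. Variants of the TSDP are studied in~\cite{BD,CDGM} for reversible chains, and in~\cite{CDM} for centrality measures. The work closest to ours in method concerns the sparsity of transport plans; see, e.g.,~\cite[Proposition~3.8]{Peyre} and~\cite[Proposition~2.3]{Vayer}. There, one takes a solution of smallest support and moves in the kernel of the constraints until an entry vanishes. This step is classical, being also the usual proof of Carath\'eodory's theorem and of the existence of basic solutions, and we borrow it. Our observation is that it should be applied to the \emph{positive entries of $\Delta$ alone}. On these entries, the zero row sums keep the norm constant and the constraint $G+\Delta\ge0$ is automatic. The negative entries need no work, since they can only occur on existing links.

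\paragraph{Contribution and outline of the paper}
Section~\ref{sec:proof} contains the whole proof of the main theorem. Section~\ref{sec:sharp} shows that the best constant is $2n-3$; the proof of this refinement is longer, and is placed in Appendix~\ref{app:sharp}. In section~\ref{sec:special}, we treat the three other theorems of~\cite{GV}, which concern a closed-form solution. None of our proofs relies on a result of~\cite{GV} or~\cite{BHV}.

\paragraph{Notation}
We keep the symbols of~\cite{GV}. The vectors of zeros and of ones are $\0_n$ and $\1_n$, and $\e_j$ is the $j$th column of the identity matrix $I_n$. For a matrix $M$, the set $\supp(M)$ consists of the positions of its non-zero entries, $\nnz(M)$ is their number, and $M_{:,k}$ is its $k$th column. The matrix $\diag(\x)$ is diagonal, with diagonal $\x$. Inequalities, absolute values and the division $./$ act entry by entry.

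\section{Sparsity of optimal solutions}\label{sec:sparsity}

In this section, the set $\Omega$ is arbitrary. We first prove the bound of~\cite{GV} (section~\ref{sec:proof}), and then determine how far it can be lowered (section~\ref{sec:sharp}).

\subsection{A short proof of the sparsity bound}\label{sec:proof}

\begin{theorem}[{\cite[Theorem~3.1]{GV}}]\label{th:main}
If~\eqref{eq:TSDP} is feasible, then it has an optimal solution $\Delta$ with
\[
\nnz(\Delta)\;\le\;\min\big(|\Omega|,\;|\supp(G)\cap\Omega|+2n\big).
\]
\end{theorem}

\begin{proof}
The feasible set is compact, so optimal solutions exist. Let $\Delta$ be one with the fewest non-zero entries. These all lie in $\Omega$, and the negative ones lie in $\supp(G)\cap\Omega$ because $G+\Delta\ge0$. It therefore suffices to show that $\Delta$ has at most $2n$ positive entries.

If it has more, then the $2n$ homogeneous equations
\begin{equation}\label{eq:kernel}
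Z\1_n=\0_n,\qquad \hat\mub^\top Z=\0_n^\top
\end{equation}
have a solution $Z\ne0$ supported on the positive entries of $\Delta$. The entries of $Z$ sum to zero, so one of them is positive, and we may scale $Z$ so that $\max\{Z_{i,j}/\Delta_{i,j}\mid\Delta_{i,j}>0\}=1$. Subtracting $Z$ from $\Delta$ then alters only positive entries, keeps them nonnegative, preserves their sum, and turns at least one of them into zero. Together with~\eqref{eq:kernel}, this shows that $\Delta-Z$ is feasible, has the same norm as $\Delta$, and has fewer non-zero entries, a contradiction.
\end{proof}

The proof uses two outside facts: a continuous function attains its minimum on a non-empty compact set, and a homogeneous linear system with more unknowns than equations has a non-zero solution. The auxiliary variables, the fundamental theorem of linear optimization, the description of vertices by active constraints, and the count of these constraints have all disappeared.

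\begin{remark}[The statement in split variables]
In~\cite{GV}, the theorem is also phrased for an equivalent linear optimization problem. Its variables are the entries of $\Delta^0\ge0$ on $\Omega\setminus\supp(G)$ and of $\Delta^+,\Delta^-\ge0$ on $\Omega\cap\supp(G)$. Their sum is minimized subject to $\Delta^-\le G$ and to the equalities in~\eqref{eq:D} for $\Delta=\Delta^0+\Delta^+-\Delta^-$. Each feasible triple gives a feasible $\Delta$ whose norm is at most that sum. Conversely, splitting a feasible $\Delta$ by sign and position gives a feasible triple with sum $\|\Delta\|_1$ and with $\nnz(\Delta)$ non-zero variables. Hence Theorem~\ref{th:main} covers this phrasing as well.
\end{remark}

\subsection{How tight is the bound?}\label{sec:sharp}

The count above loses very little: exactly three entries can be saved.

\begin{theorem}\label{th:sharp}
If~\eqref{eq:TSDP} is feasible, then it has an optimal solution $\Delta$ with at most $2n-3$ positive entries, and hence with
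\[
\nnz(\Delta)\;\le\;\min\big(|\Omega|,\;|\supp(G)\cap\Omega|+2n-3\big).
\]
\end{theorem}

\begin{proof}
The argument is given in Appendix~\ref{app:sharp}.
\end{proof}

For every $n\ge2$, there is an instance in which no feasible solution is sparser than this.

\begin{example}\label{ex:star}
Let $s=1/(n-1)$, and let $G$ be the random walk on a star: $G_{1,i}=s$ and $G_{i,1}=1$ for $i\ge2$, with zeros elsewhere. Take $\hat\mub$ proportional to the vector $\w$ given by $w_1=1$, $w_2=2n$ and $w_i=2$ for $i\ge3$, and let
\[
\Omega=\{(i,1),\,(i,2),\,(2,i)\mid 2\le i\le n\}.
\]
Then $|\supp(G)\cap\Omega|=n-1$ and $|\Omega|=(n-1)+(2n-3)$. A matrix $\Delta$ supported in $\Omega$ is feasible if and only if $X=\diag(\w)(G+\Delta)$ is nonnegative and has row sums and column sums $\w$. One such $X$ is the symmetric matrix with
\[
X_{1,i}=s\ \ (i\ge2),\qquad X_{2,i}=2-s\ \ (i\ge3),\qquad X_{2,2}=4+(n-3)s,
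\]
and zeros elsewhere on and above the diagonal. The problem is thus feasible.

Now consider any feasible solution. The entries of $X$ in the first row and column are at most $w_1=1$. For $i\ge2$, this gives $X_{i,1}<w_i$, that is, $\Delta_{i,1}<0$. For $i\ge3$, it gives $X_{i,2}=2-X_{i,1}>0$ and $X_{2,i}=2-X_{1,i}>0$. Finally, $X_{2,2}\ge w_2-\sum_{i\ne2}w_i=3$. Since $G$ vanishes outside its first row and column, we conclude that $\supp(\Delta)=\Omega$.
\end{example}

\section{The closed-form solution for $\Omega=\supp(G+I_n)$}\label{sec:special}

We now turn to the perturbations
\[
\Delta(\al)=\diag(\al)(I_n-G),\qquad \0_n\le\al<\1_n,
\]
which are supported in $\supp(G+I_n)$. Row $i$ of $G+\Delta(\al)$ is $(1-\alpha_i)\e_i^\top G+\alpha_i\e_i^\top$. This matrix is therefore stochastic, and it is irreducible because it has the same off-diagonal support as $G$. We consider in turn feasibility (section~\ref{sec:closed}), optimality (section~\ref{sec:rank1}), and the ordering of the distributions (section~\ref{sec:order}).

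\subsection{Feasible solutions}\label{sec:closed}

A norm is monotone if $|A|\le|B|$ implies $\|A\|\le\|B\|$. The next proof is that of~\cite{GV} in condensed form; we include it because section~\ref{sec:rank1} depends on it.

\begin{theorem}[{\cite[Theorem~2.2]{GV}}]\label{th:closed}
The vectors $\0_n\le\al<\1_n$ for which $\Delta(\al)\in\mathcal D$ are exactly
\[
\al(c)=\1_n-c\,(\mub./\hat\mub),\qquad 0<c\le c^*:=\min_i\hat\mu_i/\mu_i .
\]
Among them, $\al^*=\al(c^*)$ minimizes every monotone norm of $\al$ and of $\Delta(\al)$.
\end{theorem}

\begin{proof}
For $\al<\1_n$, put $x_i=(1-\alpha_i)\hat\mu_i>0$, so that $\hat\mub^\top\big(I_n-G-\Delta(\al)\big)=\x^\top(I_n-G)$. By the uniqueness of $\mub$, this vanishes if and only if $\x=c\mub$ for some $c>0$, that is, $\al=\al(c)$. Moreover, $\al(c)\ge\0_n$ means that $c\le c^*$. In that case $\0_n\le\al^*\le\al(c)$, and hence $|\Delta(\al^*)|\le|\Delta(\al(c))|$.
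\end{proof}

\subsection{Optimal rank-1 solutions}\label{sec:rank1}

The following theorem has the longest proof in~\cite{GV}. That proof drops the nonnegativity constraint and shows that the relaxed problem has a rank-1 optimum, using~\cite[Theorem~5.1]{BHV} for one norm and an appendix for the other. It then parametrizes the rank-1 solutions, optimizes over them, and identifies the result with $\Delta(\al^*)$. These steps can be skipped by comparing $\Delta(\al^*)$ directly with a competitor. The idea of working one column at a time comes from~\cite[Appendix~B]{GV}.

\begin{theorem}[{\cite[Theorem~2.8]{GV}}]\label{th:rank1}
Let $\hat\mub=(\mub+\lambda\e_j)/(1+\lambda)$ with $\lambda>0$, and suppose that $\hat\mu_j=\max_i\hat\mu_i$. Then $\Delta(\al^*)$ minimizes over $\mathcal D$ both the component-wise $\ell_1$ norm $\sum_k\|\Delta_{:,k}\|_1$ and the induced $\ell_1$ norm $\max_k\|\Delta_{:,k}\|_1$.
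\end{theorem}

\begin{proof}
The ratio $\hat\mu_i/\mu_i$ takes its minimum value $1/(1+\lambda)$ at every $i\ne j$. Hence $\alpha_i^*=0$ for $i\ne j$, and $\Delta^*:=\Delta(\al^*)\in\mathcal D$ vanishes outside row $j$. Any $\Delta\in\mathcal D$ satisfies $\hat\mub^\top\Delta=\hat\mub^\top\Delta^*$ by~\eqref{eq:D}, so for every $k$,
\[
\hat\mu_j\,\|\Delta^*_{:,k}\|_1=|\hat\mub^\top\Delta^*_{:,k}|=|\hat\mub^\top\Delta_{:,k}|\le\hat\mu_j\,\|\Delta_{:,k}\|_1 .
\]
Divide by $\hat\mu_j$, and take the sum or the maximum over $k$.
\end{proof}

\subsection{Ordering of $\mub$ and $\hat\mub$}\label{sec:order}

Write $\x^\uparrow$ for the vector $\x$ sorted in non-decreasing order. The last theorem is obtained in~\cite{GV} from two lemmas and a sequence of exchanges. The familiar fact that sorting preserves inequalities is enough.

\begin{theorem}[{\cite[Theorem~2.10]{GV}}]\label{th:order}
Let $r_*=\min_i\mu_i/\hat\mu_i$ and $r^*=\max_i\mu_i/\hat\mu_i$. Then all entries of $\mub^\uparrow./\hat\mub^\uparrow$ lie in $[r_*,r^*]$.
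\end{theorem}

\begin{proof}
The $k$th entry of $\x^\uparrow$ is $\min_{|S|=k}\max_{i\in S}x_i$, which is non-decreasing and positively homogeneous in $\x$. Hence $r_*\hat\mub\le\mub\le r^*\hat\mub$ implies $r_*\hat\mub^\uparrow\le\mub^\uparrow\le r^*\hat\mub^\uparrow$.
\end{proof}

\section{Concluding remarks}

The sparsity theorem of Gillis and Van Dooren has a simple explanation. Probability can only be removed from existing links, and the probability that is added can be rearranged at no cost, subject to $2n$ linear equations. Example~\ref{ex:star} shows that this reasoning is tight up to three entries. That example relies on a particular choice of $\Omega$, and we have not determined the best bound when all $n^2$ entries may be modified.

\appendix

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

We use the standard perturbation of a transport plan along a cycle; see~\cite[Section~3.4.1]{PC}. View the pair $(i,j)$ as an edge between a row vertex $u_i$ and a column vertex $v_j$ of a bipartite graph on $2n$ vertices. Given an oriented cycle and $t>0$, let $Z_{i,j}=t/\hat\mu_i$ if the cycle steps from $u_i$ to $v_j$, let $Z_{i,j}=-t/\hat\mu_i$ if it steps from $v_j$ to $u_i$, and let $Z_{i,j}=0$ otherwise. Each vertex of the cycle is entered once and left once, so $Z$ satisfies~\eqref{eq:kernel}.

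In the compact set of optimal solutions, choose $\Delta$ of largest Frobenius norm, and put $\hat G=G+\Delta$. If the entries of a matrix sum to zero, its component-wise $\ell_1$ norm is $-2$ times the sum of its negative entries. For a cycle in $\supp(\Delta)$ and small $t$, we therefore have
\begin{equation}\label{eq:change}
\|\Delta+Z\|_1=\|\Delta\|_1-2\sum_{(i,j):\,\Delta_{i,j}<0}Z_{i,j}.
\end{equation}
Moreover, $\Delta+Z$ is feasible for small $t$ provided that $\hat G_{i,j}>0$ wherever $Z_{i,j}<0$. Note that $\hat G_{i,j}>0$ at every positive entry of $\Delta$. Two facts follow.
\begin{itemize}
\item[(a)] \emph{The set $\supp(\Delta)\cap\supp(\hat G)$ contains no cycle.} Otherwise $\Delta+Z$ and $\Delta-Z$ are both feasible. Their $\ell_1$ norms average to $\|\Delta\|_1$ by~\eqref{eq:change}, so both are optimal, and one of them has a larger Frobenius norm than $\Delta$.
\item[(b)] \emph{An oriented cycle in $\supp(\Delta)$ that contains a negative entry cannot traverse all its negative entries from row to column.} Otherwise $\Delta+Z$ is feasible and has a smaller norm by~\eqref{eq:change}.
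\end{itemize}

By (a), the positive entries of $\Delta$ form a forest on the $2n$ vertices. Suppose that there are at least $2n-2$ of them, so that the forest has at most two components. A row with a positive entry also has a negative one, so we can pick a negative entry $(p,k)$. By (b), the two ends of any negative entry lie in different components. There are thus exactly two components, $\mathcal A\ni u_p$ and $\mathcal B\ni v_k$.

If $\mathcal B$ contained an edge, in row $q$ say, then this row would have a negative entry $(q,l)$, with $v_l\in\mathcal A$. The cycle that steps from $u_p$ to $v_k$, runs through $\mathcal B$ to $u_q$, steps to $v_l$, and returns through $\mathcal A$ to $u_p$ would contradict (b). Hence $\mathcal B=\{v_k\}$, and the tree $\mathcal A$ contains all other vertices. Every row then has a positive entry, and so a negative one, which must lie in column $k$. In other words, $\Delta_{:,k}<\0_n$.

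Two positive entries in $\hat G_{:,k}$ would close a cycle through $\mathcal A$, contradicting (a). Since $\hat\mub^\top\hat G_{:,k}=\hat\mu_k>0$, there is exactly one, say $\hat G_{i,k}$, and
\[
\hat\mu_k=\hat\mu_i\hat G_{i,k}<\hat\mu_iG_{i,k}\le\hat\mu_i .
\]
In particular, $i\ne k$. Take the cycle that steps from $u_k$ to $v_k$ to $u_i$, and returns through $\mathcal A$ to $u_k$. As $\hat G_{i,k}>0$, the matrix $\Delta+Z$ is feasible for small $t$. By~\eqref{eq:change}, its norm is $\|\Delta\|_1-2t(1/\hat\mu_k-1/\hat\mu_i)<\|\Delta\|_1$, which contradicts optimality.

Hence $\Delta$ has at most $2n-3$ positive entries. Its support lies in $\Omega$ and its negative entries lie in $\supp(G)\cap\Omega$, which gives the bound on $\nnz(\Delta)$. \qed

\end{document}
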